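\documentclass[pdflatex,sn-mathphys-num]{sn-jnl}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{amsthm}
\usepackage{braket}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\proj}[1]{\ket{#1}\!\bra{#1}}

\begin{document}

\title[Hard Lindblad Dynamics Near Constant Bond Dimension]{Driven Lindblad Dynamics Can Be DQC1-Hard While Staying Negligibly Close to Purifications of Constant Bond Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\abstract{A closed qubit chain that stays sufficiently close to matrix product states of small bond dimension can be simulated classically in polynomial time. Variational and tensor-network solvers for Lindblad master equations rest on the expectation that open chains behave in the same way. We show that they do not, unless one-clean-qubit computation (DQC1) is classically easy. We construct chains of $N$ qubits, driven for a time $N$ by piecewise-constant nearest-neighbour Hamiltonians and single-qubit dephasing, whose state is at all times within trace distance $N^{-\Omega(\sqrt{\log N})}$ of a state with a matrix product purification of constant bond dimension. Nevertheless, estimating the final polarization of one qubit to constant accuracy is DQC1-hard. It is equally hard to tell which of two explicit variational trajectories is the accurate one. The hardness persists for time-independent nearest-neighbour generators on sites of dimension $11$, with polynomial bond dimension. A variant of the construction solves a DQC1-complete problem by a circuit of four-qubit channels whose state is, after every gate, within $N^{-\Omega(\log N)}$ of a fully separable state.}

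\maketitle

\section{Introduction}\label{sec1}

The Lindblad master equation describes Markovian open quantum systems \cite{GKS,Lindblad}. Its solution has exponentially many entries, so large systems are treated with a compact ansatz. A common choice is a purification, which makes positivity automatic. Florencio, Guerrero and Romera \cite{FGR} prepare the purification with a parameterized circuit, let a classical network supply the angles as functions of time, and minimize a residual measured on Pauli witnesses. They study how the expressivity of this model relates to its trainability.

A basic question underlies every method of this kind. Suppose that the ansatz is expressive enough to follow the solution at all times. Can the solution then be found efficiently? The question is sharpest on a line, when only a few entangling gates cross each cut. The purification is then a matrix product state (MPS), and its Pauli expectation values are classically computable. One might therefore expect a quantum processor to be unnecessary in this regime, as has been argued for many trainable variational models \cite{Cerezo}.

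For closed systems the expectation is correct. Jozsa and Linden \cite{JL} and Vidal \cite{Vidal} showed that pure-state computations with little entanglement are classically simulable. Vidal's theorem survives a sufficiently small inverse-polynomial error, as we recall in Proposition~2. The size of the error matters. Van den Nest \cite{VdN} made universal computations stay close to a product state by running them with small amplitude, but there the distance is polynomially related to the inverse of the total running time.

Matrix product methods were soon extended to mixed states \cite{VGC,ZV}. If the operator Schmidt rank is \emph{exactly} bounded at all times, linear algebra gives an efficient simulation \cite{ZV,DV}. In applications the bound holds only approximately, in trace norm. For that case there are conditions under which good approximations exist \cite{GJ}, a posteriori error bounds \cite{Werner,Yang}, results for particular kinds of noise \cite{Shao,Wei}, and numerical methods for fidelities and trace norms \cite{LiuZou,LeeMoon}. There are also hardness results for static problems, such as finding an MPS ground state \cite{SCV} or testing positivity \cite{KGE}. To our knowledge, it has remained open whether the existence of accurate approximations along the whole trajectory implies an efficient classical simulation.

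In this work we answer the question negatively, assuming that the one-clean-qubit model DQC1 \cite{KL} cannot be simulated classically in polynomial time. The usual DQC1 circuits generate an exponentially large operator Schmidt rank \cite{DV}. We recompile any such computation into a driven Lindblad equation whose solution stays negligibly close to purifications of \emph{constant} bond dimension (Theorem~1). Here negligible means smaller than every inverse polynomial in the size and duration of the evolution. Under the same assumption, no classically computable cost function can always recognize the accurate one of two variational trajectories (Corollary~1). We also treat time-independent generators, at the price of a polynomial bond dimension (Theorem~2). Finally, Jozsa and Linden asked whether separable mixed states can give a quantum speed-up \cite{JL}. We show that states negligibly close to fully separable ones suffice for DQC1 when the gates may be non-unitary (Theorem~3).

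The main idea is to hide one register at a random position among many decoys. The density matrix of a decoy is a Feynman--Kitaev propagation Hamiltonian \cite{KSV}. Only the weight of the hidden register on the kernel of this Hamiltonian remains statistically visible, and that weight encodes the answer. The decoys can be simplified one gate at a time without ever becoming complex. The hiding estimate is in the spirit of the convex split lemma \cite{ADJ} and of privacy amplification by shuffling \cite{Balle}. We make its error negligible by a cancellation related to the XOR lemma of Sahai and Vadhan \cite{SV}, and we read out the resulting weak signal with the one-qubit device of Aaronson and Drucker \cite{AD}.

\section{Lindblad Dynamics and a Purification Ansatz of Bounded Width}\label{sec2}

We write $X,Y,Z$ for the Pauli operators, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the trace and Frobenius norms, and $\tr$ for the trace divided by the dimension. Logarithms are in base $2$.

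A \emph{driven chain of size $N$} consists of $N$ qubits on a line that start in $\ket{0}^{\otimes N}$ and obey $\dot\rho=\mathcal L_t(\rho)$ for $0\le t\le N$. On each unit time interval the generator is constant and has one of the forms
\begin{align}\label{eq:chain}
\mathcal L_t(\rho)=-i[H,\rho],\qquad\qquad \mathcal L_t(\rho)=Z_j\rho Z_j-\rho,
\end{align}
where $H$ acts on two neighbouring qubits and $\|H\|\le\pi$. The chain is \emph{closed} if only the first form occurs. Matrix entries are specified to polynomially many bits, and we suppress the exponentially small errors that this causes.

Consider a circuit of one- and two-qubit unitaries on a line, with gates of any range. Its \emph{width} is the largest number of gates that cross a single cut of the line. A mixed state has \emph{width at most $w$} if it can be written as
\begin{align}\label{eq:ansatz}
\rho=\Tr_A\proj{\Psi},
\end{align}
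where the ancilla qubits $A$ are inserted anywhere along the line and $\ket\Psi$ is prepared from $\ket{0\cdots0}$ by a circuit of width at most $w$. This is the purification ansatz of \cite{FGR} with a bound on the number of entangling gates across each cut. The vector $\ket\Psi$ is an MPS of bond dimension at most $4^w$. All circuits below have polynomial size.

Our source of hardness is the \emph{trace problem}. An instance of size $s$ consists of a number $a\in[-1,1]$ and a circuit $U_0$ with at most $s$ qubits and $s$ gates. It is promised that
\begin{align}
\xi\,(\operatorname{Re}\tr U_0-a)\ge 1/s
\end{align}
for some sign $\xi\in\{+1,-1\}$, and the task is to find $\xi$. This is the decision form of normalized trace estimation, which is DQC1-complete \cite{KL,SJ}. An instance of size $s$ is also an instance of every larger size, so we assume throughout that $s$ is large.

We first turn the answer into a global sign, using quantum signal processing \cite{LYC}.

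\medskip
\textbf{Property 1.\footnote{See Theorems 3 and 5 and Lemma 25 in the arXiv version of \cite{GSLW}, and \cite{Haah} for the computation of the phases. For a matrix in $SU(2)$, the normalized trace is the real part of the upper left entry.}}
\emph{Let $W(x)=e^{i\arccos(x)X}$ and $g,\eta\in(0,1/2)$. In time $\mathrm{poly}(1/g,1/\eta)$ one can find $\ell=O(g^{-1}\log(1/\eta))$ and phases $\phi_0,\dots,\phi_\ell$ such that}
\begin{align}\label{eq:qsp}
F(x)=e^{i\phi_0Z}\,W(x)\,e^{i\phi_1Z}\cdots W(x)\,e^{i\phi_\ell Z}\in SU(2)
\end{align}
\emph{satisfies $|\tr F(x)-\operatorname{sgn}x|\le\eta$ whenever $g\le|x|\le1$.}

\medskip
The next lemma is a form of error reduction that uses no clean qubit. Related results were obtained in \cite{Fujii}.

\medskip
\textbf{Lemma 1.}
\emph{From an instance of size $s$ with answer $\xi$, one can compute in polynomial time a circuit $U$ such that $\tr|U-\xi I|\le1/s$.}

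\begin{proof}[Proof of Lemma 1]
Take $n=32s^4$ copies of the register of $U_0$ and one further qubit. Let $U^{(i)}$ denote $U_0$ acting on copy $i$, and put
\begin{align}
K=\frac1{2n}\sum_{i=1}^n\big(U^{(i)}+U^{(i)\dagger}\big).
\end{align}
Under the normalized trace, $K$ has mean $u=\operatorname{Re}\tr U_0$ and variance at most $1/n$. By Chebyshev's inequality, all but a fraction $4s^2/n$ of its eigenvalues $u'$ lie within $1/(2s)$ of $u$. For these, $x=\sin((u'-a)/2)$ satisfies $\xi x\ge1/(2\pi s)$.

On the eigenspace $K=u'$, the unitary $W=\exp\big(\tfrac i2X\otimes(\pi+a-K)\big)$ equals $W(x)$. Insert $W$ in \eqref{eq:qsp}, with $g=1/(2\pi s)$ and $\eta=1/(8s^2)$. The resulting unitary $F$ satisfies $\xi\tr F\ge1-\eta-8s^2/n$.

The operator $X\otimes K$ is the average of the $2n$ reflections $\ket0\!\bra1\otimes B+\ket1\!\bra0\otimes B^\dagger$ with $B\in\{U^{(i)},U^{(i)\dagger}\}$. Each reflection is $X\otimes I$ conjugated by $\proj0\otimes B+\proj1\otimes I$, so its exponential is a circuit without ancillas. The first-order Trotter formula thus gives a polynomial-size circuit $U$ with $\|U-F\|\le\eta$. Consequently,
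\begin{align}
(\tr|U-\xi I|)^2\le\tr|U-\xi I|^2=2-2\xi\operatorname{Re}\tr U\le4\eta+\frac{16s^2}{n}=\frac1{s^2}.
\end{align}
\end{proof}

\subsection{Hiding the computation among decoys}\label{subsec21}

Let $U=U_T\cdots U_1$ be any factorization into $T\ge2$ unitaries of the operator of Lemma~1, possibly tensored with an identity. A \emph{cell} consists of a clock with basis $\ket0,\dots,\ket T$ and a data register on which $U$ acts. Let $\iota$ be the maximally mixed state of the data.

Define a unit vector $\ket h=\sum_jh_j\ket j$ by $h_0=h_T=1/2$ and $h_j=(2T-2)^{-1/2}$ otherwise. For $1\le j\le T$, let $\ket{e_j}=\alpha_j\ket{j-1}-\beta_j\ket j$ be the normalization of $h_{j-1}^{-1}\ket{j-1}-h_j^{-1}\ket j$. Then
\begin{align}\label{eq:gap}
\nu=\frac1T\sum_{j=1}^T\proj{e_j}\qquad\text{satisfies}\qquad\nu\ket h=0,\qquad\nu\ge\frac{I-\proj h}{4T^3}.
\end{align}
To verify the inequality, write a vector $\psi\perp h$ as $\psi_j=h_jb_j$. Since $h_j^{-2}\le2T$, we have
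\begin{align*}
\|\psi\|^2\le\|\psi-b_0h\|^2\le\max_j|b_j-b_0|^2\le T\sum_j|b_j-b_{j-1}|^2\le4T^2\sum_j|\braket{e_j|\psi}|^2 .
\end{align*}

\medskip
\textbf{Lemma 2.}
\emph{Let $\Delta$ be a Hermitian clock operator with $\Tr\Delta=0$ and $\bra h\Delta\ket h=0$. Then, for every $k\ge1$,}
\begin{align}\label{eq:shuffle}
\Big\|\frac1k\sum_{i=1}^k\nu^{\otimes(i-1)}\otimes\Delta\otimes\nu^{\otimes(k-i)}\Big\|_1\le\sqrt{\frac{8T^3}{k}}\;\|\Delta\|_2 .
\end{align}

\begin{proof}[Proof of Lemma 2]
Work in an eigenbasis of $\nu$, with eigenvalues $\lambda_a$. Set $L_{ab}=2\Delta_{ab}/(\lambda_a+\lambda_b)$, except that $L_{hh}=0$. Because $\Delta_{hh}=0$, the Hermitian operator $L$ satisfies $\Delta=(\nu L+L\nu)/2$. Hence $\Tr\nu L=0$, and by \eqref{eq:gap},
\begin{align}
\Tr\nu L^2=\sum_{(a,b)\ne(h,h)}\frac{2|\Delta_{ab}|^2}{\lambda_a+\lambda_b}\le8T^3\|\Delta\|_2^2 .
\end{align}
Let $\bar L$ be the average of $L$ over the $k$ tensor factors. The operator in \eqref{eq:shuffle} is $(\nu^{\otimes k}\bar L+\bar L\nu^{\otimes k})/2$. By the Cauchy--Schwarz inequality, its trace norm is at most $(\Tr\nu^{\otimes k}\bar L^2)^{1/2}$. The cross terms in $\bar L^2$ have zero expectation, so this equals $(\Tr\nu L^2/k)^{1/2}$.
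\end{proof}

For $0\le\tau\le T$, define the \emph{decoy} state of a cell by
\begin{align}\label{eq:decoy}
\mu_\tau=\frac1T\sum_{j\le\tau}\proj{e_j}\otimes\iota+\frac1T\sum_{j>\tau}E_j\,\iota\,E_j^\dagger,\qquad E_j=\alpha_j\ket{j-1}\otimes I-\beta_j\ket j\otimes U_j .
\end{align}
Let $V_\tau$ apply $U_\tau$ to the data if the clock is less than $\tau$, and do nothing otherwise. We have $V_\tau E_\tau=\ket{e_\tau}\otimes U_\tau$, and $V_\tau$ leaves the other terms of $\mu_{\tau-1}$ invariant. Therefore
\begin{align}\label{eq:cov}
V_\tau\mu_{\tau-1}V_\tau^\dagger=\mu_\tau,\qquad V_\tau(\proj j\otimes\iota)V_\tau^\dagger=\proj j\otimes\iota .
\end{align}
The product $V=V_T\cdots V_1$ maps $\mu_0$ to $\nu\otimes\iota$. It acts on the data as $U$ when the clock is $0$, and as $I$ when the clock is $T$.

A \emph{block} consists of $k=18T^3s^2$ cells. The channel that hides one cell in a block is
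\begin{align}
\mathcal S(A)=\frac1k\sum_{i=1}^k\mu_0^{\otimes(i-1)}\otimes A\otimes\mu_0^{\otimes(k-i)} .
\end{align}
We shall hide the cell states
\begin{align}
\kappa_+=\proj0\otimes\iota,\qquad\kappa_-=\mu_0,\qquad\gamma_\pm=\tfrac12(\ket0\pm\ket T)(\bra0\pm\bra T)\otimes\iota,
\end{align}
mixed according to two signs $x,y$:
\begin{align}
\omega_{x,y}=\tfrac23\kappa_y+\tfrac13\gamma_{xy},\qquad\qquad\tilde\omega_y=\tfrac23\kappa_y+\tfrac16(\gamma_++\gamma_-).
\end{align}
Under $V_\tau\cdots V_1$, the states $\gamma_\pm$ acquire the long product $U_\tau\cdots U_1$. In contrast, $\tilde\omega_y$ is a mixture of $\mu_0$, $\proj0\otimes\iota$ and $\proj T\otimes\iota$, which remain simple by \eqref{eq:cov}.

Call $f:\{\pm1\}^m\to\{\pm1\}$ \emph{$d$-robust} if, for both signs $\zeta$, we have $f(x)=\zeta$ whenever fewer than $d$ entries of $x$ differ from $\zeta$. A \emph{sample} consists of $m$ blocks and one label qubit. With $x,y\in\{\pm1\}^m$ independent and uniform, define the sample states
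\begin{align}
\Sigma&=\mathbb E_{x,y}\Big[\bigotimes_{i=1}^m\mathcal S(\omega_{x_i,y_i})\otimes\frac{I+f(x)\,y_1\cdots y_mZ}{2}\Big],\label{eq:real}\\
\Sigma_\pm&=\mathbb E_{y}\Big[\bigotimes_{i=1}^m\mathcal S(\tilde\omega_{y_i})\otimes\frac{I\pm y_1\cdots y_mZ}{2}\Big].\label{eq:ideal}
\end{align}
None of these definitions uses $\xi$. Let $M$ be the $\pm1$-valued observable given by $(-1)^m$ times the product of $Z$ on the label and $I-2\proj h$ on all $mk$ clocks.

\medskip
\textbf{Proposition 1.}
\emph{If $f$ is $d$-robust, then $\|\Sigma-\Sigma_\xi\|_1\le2s^{-d}$. Moreover, after $V$ is applied to every cell of $\Sigma_\pm$, the expectation of $M$ is $\pm6^{-m}$.}

\begin{proof}[Proof of Proposition 1]
Put $R=\kappa_+-\kappa_-$ and $C=(\gamma_+-\gamma_-)/2$, so that $\|R\|_1\le2$ and $\|C\|_1=1$. Then
\begin{align}\label{eq:RC}
V(R-\xi C)V^\dagger=\Delta\otimes\iota-\tfrac12\big(\ket0\!\bra T\otimes(\xi U-I)\iota+\text{h.c.}\big),
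\end{align}
where $\Delta=\proj0-\nu-\tfrac12(\ket0\!\bra T+\ket T\!\bra0)$. We have $\Tr\Delta=0$, $\bra h\Delta\ket h=\tfrac14-0-\tfrac14=0$ and $\|\Delta\|_2\le3$.

Conjugation by $V^{\otimes k}$ turns the decoys in $\mathcal S$ into $\nu\otimes\iota$. By Lemma~2, the first term of \eqref{eq:RC} then contributes at most $2/s$ to $\|\mathcal S(R-\xi C)\|_1$. By Lemma~1, the second contributes at most $1/s$. Thus
\begin{align}\label{eq:two}
\big\|\tfrac13\mathcal S(R-\xi C)\big\|_1\le\frac1s,\qquad\qquad\big\|\tfrac13\mathcal S(R+\xi C)\big\|_1\le1 .
\end{align}

With $\omega=(\tilde\omega_++\tilde\omega_-)/2$, we have $\omega_{x,y}=\omega+y(R+xC)/3$ and $\tilde\omega_y=\omega+yR/3$. Averaging over $y$ gives
\begin{align}
\Sigma&=\mathcal S(\omega)^{\otimes m}\otimes\frac I2+\mathbb E_x\Big[f(x)\bigotimes_i\tfrac13\mathcal S(R+x_iC)\Big]\otimes\frac Z2,\\
\Sigma_\pm&=\mathcal S(\omega)^{\otimes m}\otimes\frac I2\pm\big(\tfrac13\mathcal S(R)\big)^{\otimes m}\otimes\frac Z2 .\label{eq:idealexp}
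\end{align}
Since $\mathbb E_x\bigotimes_i\mathcal S(R+x_iC)=\mathcal S(R)^{\otimes m}$, it follows that
\begin{align}
\Sigma-\Sigma_\xi=\mathbb E_x\Big[(f(x)-\xi)\bigotimes_i\tfrac13\mathcal S(R+x_iC)\Big]\otimes\frac Z2 .
\end{align}
A string with $f(x)\ne\xi$ has at least $d$ entries equal to $-\xi$. The first claim now follows from \eqref{eq:two}.

For the second claim, $I-2\proj h$ has expectation $1$ in $V\mu_0V^\dagger$ and expectation $1/2$ in $V\kappa_+V^\dagger$. Each factor $\tfrac13\mathcal S(R)$ in \eqref{eq:idealexp} therefore contributes $-1/6$.
\end{proof}

\section{Expressivity and classical hardness}\label{sec3}

To place the construction on a line, we use the following elementary facts. Here ``bounded'' means bounded by an absolute constant.

\medskip
\textbf{Property 2.\footnote{To make a gate nearest-neighbour, swap one of its qubits next to the other and back. This multiplies the width by at most three.}}
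\emph{Bounded width is preserved by taking an initial segment of a circuit, inserting idle qubits, composing a bounded number of circuits, placing any number of circuits on disjoint intervals, and passing to nearest-neighbour gates.}

\medskip
\textbf{Property 3.}
\emph{A circuit has bounded width if it carries a bounded register along the line a bounded number of times, with a bounded number of gates at each position. This includes computing a parity, shifting a register cyclically, and running a finite-state machine with random, position-dependent transitions. The machine leaves a record of each step in fresh local ancillas.}

\medskip
\textbf{Property 4.\footnote{Merge consecutive one-qubit gates. Copy the control along a chain of ancillas, one beside each qubit, control every gate by an adjacent copy, and undo the copying.}}
\emph{The controlled version of a circuit of bounded width has bounded width, using ancillas that are returned to $\ket0$.}

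\medskip
With these properties and Proposition~1 we obtain the main result.

\medskip
\textbf{Theorem 1.}
\emph{There are absolute constants $w,c>0$ and a classical polynomial-time algorithm with the following behaviour. Given an instance of the trace problem with answer $\xi$, it outputs a driven chain of some size $N$, together with circuits for two trajectories $\tilde\rho_+(t)$ and $\tilde\rho_-(t)$ of states of width at most $w$. The solution $\rho(t)$ of the chain satisfies}
\begin{align}\label{eq:main1}
\|\rho(t)-\tilde\rho_\xi(t)\|_1\le N^{-c\sqrt{\log N}}\qquad\text{for all }t\in[0,N],
\end{align}
\emph{and the last qubit satisfies}
\begin{align}\label{eq:main2}
\pm\Tr\big(Z_N\tilde\rho_\pm(N)\big)\ge0.98,\qquad\qquad\xi\Tr\big(Z_N\rho(N)\big)\ge0.9 .
\end{align}

\begin{proof}[Proof of Theorem 1]
\emph{Layout of a cell.} Let the circuit of Lemma~1 have $r\ge2$ qubits and $p$ gates, and put $T=rp$. The data register has $T$ qubits, numbered from $0$, and the circuit acts on the first $r$ of them. The clock has $T+1$ qubits, and $\ket j$ is the state in which only qubit $j$ equals $1$. We interleave the two registers so that equally numbered qubits are adjacent.

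Let $S$ shift the data cyclically by one place to the right. For $j=(i-1)r+1$, let $g_j$ be the $i$-th gate of the circuit. For all other $j$, let $g_j=I$. Define
\begin{align}
G_j=S^{j-1}g_jS^{-(j-1)},\qquad U_j=SG_j=S^{j}g_jS^{-(j-1)} .
\end{align}
The product telescopes and $S^T=I$, so $U_T\cdots U_1=U\otimes I$. A nontrivial $G_j$ acts within the data qubits $j-1,\dots,j+r-2$. These intervals are disjoint.

\emph{Each $V_\tau$ has bounded width.} Compute the parity of the clock qubits $0,\dots,\tau-1$, apply $SG_\tau$ controlled on it, and uncompute the parity. Properties 2--4 apply, and all work qubits return to $\ket0$.

\emph{Each $\mu_\tau$ has bounded width.} Entangle every data qubit maximally with an adjacent ancilla. Let a finite-state machine mark one uniformly random $j\in\{1,\dots,T\}$, by marking $j$ with probability $1/(T-j+1)$ if it has not yet placed the mark. Controlled on mark $j$, prepare the clock qubits $j-1,j$ in $\alpha_j\ket{10}-\beta_j\ket{01}$. For each $j>\tau$, apply $G_j$ controlled on both mark $j$ and clock qubit $j$. By disjointness, only a bounded number of these gates cross any cut. Finally, compute the parity over $j>\tau$ of the products of mark $j$ and clock qubit $j$, apply $S$ controlled on this parity, and uncompute it. Tracing out the ancillas leaves \eqref{eq:decoy}.

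The states $\proj0\otimes\iota$, $\proj T\otimes\iota$ and $\gamma_\pm$ also have bounded width, since each needs at most one long-range gate.

\emph{The samples have bounded width.} Put $d=\lfloor\sqrt{\log s}\rfloor$ and $m=d^2$. Divide $x$ into $d$ consecutive groups of $d$ entries. Let $f(x)=+1$ exactly when some group consists entirely of $+1$; this is the tribes function \cite{BL}. If fewer than $d$ entries are $-1$, such a group exists. If fewer than $d$ entries are $+1$, none does. Hence $f$ is $d$-robust. It can be evaluated from left to right with two bits of memory.

Place the cells of a sample side by side, followed by the label. A finite-state machine passes over them. On entering block $i$, it draws $x_i$ and $y_i$, updates the product of the $y$'s, and updates the evaluation of $f$. Inside the block it selects one uniformly random cell as above. It assigns to that cell one of the types $\kappa_\pm,\gamma_\pm$ with the probabilities in $\omega_{x_i,y_i}$, and it assigns $\mu_0$ to all other cells. At the end it writes the label. Each cell is then prepared under the control of its type. The machine has a bounded number of states, so $\Sigma$ has bounded width by Properties 2--4.

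Let $\Sigma_\pm^{(\tau)}$ be the result of applying $V_\tau\cdots V_1$ to every cell of $\Sigma_\pm$. By \eqref{eq:cov}, this is the state \eqref{eq:ideal} with $\mu_0$ replaced everywhere by $\mu_\tau$. The same construction, with the types $\mu_\tau$, $\proj0\otimes\iota$ and $\proj T\otimes\iota$, shows that $\Sigma_\pm^{(\tau)}$ has bounded width, uniformly in $\tau$.

\emph{The driven chain.} We place $q=100\cdot36^m\le100s^6$ samples side by side. All ancillas and work qubits needed below are qubits of the chain. The evolution has four stages, with nearest-neighbour gates applied one per unit time.
\begin{enumerate}
\item Prepare the purification of $\Sigma^{\otimes q}$ described above.
\item Dephase each purifying qubit for a time $s$, apply a Hadamard gate to it, and dephase it again for a time $s$.
\item For $\tau=1,\dots,T$ in turn, apply $V_\tau$ to every cell.
\item Carry an output qubit, prepared in $\ket+$, from left to right. For each sample, rotate its Bloch vector towards $+Z$ by the angle $\theta M$, where $\theta=\pi6^m/(2q)$.
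\end{enumerate}
Stage 4 has bounded width. Indeed, on each clock one staircase of two-qubit rotations maps $\ket h$ to the clock state $\ket0$ and preserves the one-excitation subspace. After that, $M$ is a parity up to a known sign, and it can be computed into a work qubit that controls the rotation.

We pad with idle qubits on the left and idle time at the end, so that the number of qubits and the duration both equal some $N$ with $s\le N\le s^{O(1)}$.

\emph{The two trajectories.} During stages 1 and 2, the state $\rho(t)$ results from a circuit of bounded width followed by one-qubit channels. It therefore has bounded width, and we set $\tilde\rho_\pm(t)=\rho(t)$.

At the end of stage 2, we restart $\tilde\rho_\pm$ from $\Sigma_\pm^{\otimes q}$, with the purifying qubits maximally mixed and the remaining work qubits in $\ket0$. From then on it follows the unitary evolution of the chain. At any later time, $\tilde\rho_\pm(t)$ is obtained from some $(\Sigma_\pm^{(\tau)})^{\otimes q}$ by an initial segment of either one round of stage 3 or of stage 4. The last gate of that segment may be only partly executed, but it is still a two-qubit unitary. Thus $\tilde\rho_\pm(t)$ has an explicit circuit whose width is at most an absolute constant $w$.

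\emph{The error.} On each purifying qubit, stage 2 differs from complete depolarization by at most $2e^{-2s}$ in diamond norm. The later evolution preserves distances. By Proposition~1, at all times
\begin{align}
\|\rho(t)-\tilde\rho_\xi(t)\|_1\le2qs^{-d}+2Ne^{-2s}\le200\,s^{6-d}+2Ne^{-2s}.
\end{align}
Since $s\le N\le s^{O(1)}$ and $d=\lfloor\sqrt{\log s}\rfloor$, this gives \eqref{eq:main1} for large $s$.

\emph{The output.} In $\tilde\rho_\pm$, the values of $M$ on the $q$ samples are independent and have mean $\pm6^{-m}$. The total rotation angle $\varphi$ thus has mean $\pm\pi/2$ and variance at most $q\theta^2=\pi^2/400$. Therefore
\begin{align}
\pm\Tr\big(Z_N\tilde\rho_\pm(N)\big)=\pm\,\mathbb E\sin\varphi=\mathbb E\cos(\varphi\mp\pi/2)\ge1-\frac{\pi^2}{800}>0.98 .
\end{align}
Together with \eqref{eq:main1}, this proves \eqref{eq:main2}.
\end{proof}

We now compare Theorem~1 with the situation for closed chains. The following robust form of Vidal's theorem \cite{Vidal} uses the trimming argument of \cite{LVV}. We include it to show that the same promise has the opposite consequence when there is no dephasing.

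\medskip
\textbf{Proposition 2.}
\emph{Let $\psi(t)$ be the state of a closed chain of size $N$. Suppose that, at every integer time, $\proj{\psi(t)}$ is within $\varepsilon$ in trace norm of a state with an MPS purification of bond dimension $D$. For every $D'\ge1$, one can compute classically, in time $\mathrm{poly}(N,D')$, an MPS $\phi$ such that}
\begin{align}
\|\psi(N)-\phi\|^2\le2N\big(\sqrt\varepsilon+\sqrt{D/D'}\big).
\end{align}

\begin{proof}[Proof of Proposition 2]
Fix an integer time and a cut. For some unit ancilla vector $v$, the purification has squared overlap at least $1-\varepsilon$ with $\psi\otimes v$. The $D$ largest Schmidt probabilities of $\psi\otimes v$ therefore sum to at least $1-\varepsilon$. They involve at most $D$ Schmidt vectors of $\psi$, so the same bound holds for $\psi$. Hence $\psi=\chi+e$, where $\chi$ has Schmidt rank at most $D$, $\|\chi\|\le1$ and $\|e\|\le\sqrt\varepsilon$.

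Simulate the gates on an MPS $\phi$. After each gate, keep the $D'$ largest Schmidt coefficients at the affected cut, without normalizing. This does not increase the rank at other cuts. The discarded vector has norm at most $1$ and Schmidt coefficients at most $D'^{-1/2}$. Its overlap with $\psi$ is thus at most $\sqrt{D/D'}+\sqrt\varepsilon$. At the end, $\operatorname{Re}\braket{\psi|\phi}\ge1-N(\sqrt{D/D'}+\sqrt\varepsilon)$ and $\|\phi\|\le1$.
\end{proof}

For closed chains, then, an error $\varepsilon=o(N^{-2})$ already guarantees classical simulation to any constant accuracy, even at polynomial bond dimension. For open chains we have instead the following statement.

\medskip
\textbf{Corollary 1.}
\emph{Assume that the trace problem has no randomized classical polynomial-time algorithm. Consider driven chains whose solution is promised to stay within $N^{-c\sqrt{\log N}}$ of states of width at most $w$. No randomized classical polynomial-time algorithm performs any of the following tasks for all such chains.}
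\begin{enumerate}
\item \emph{Estimate $\Tr(Z_N\rho(N))$ to within $1/2$.}
\item \emph{Output a matrix product operator or an MPS purification of a state within $1/2$ of $\rho(N)$ in trace norm.}
\item \emph{Select the accurate one of two given trajectories of width at most $w$, when one is always within $N^{-c\sqrt{\log N}}$ of $\rho(t)$ and the other has final trace-norm error at least $1$.}
\end{enumerate}

\begin{proof}[Proof of Corollary 1]
By \eqref{eq:main2}, the first task determines $\xi$. The second solves the first, because one-qubit expectation values of the output can be computed by contraction. For the third, use $\tilde\rho_+$ and $\tilde\rho_-$. By \eqref{eq:main2}, the final error of $\tilde\rho_{-\xi}$ is at least $1.88$.
\end{proof}

The third item restricts the cost function, whatever optimizer is used. Consider, for example, the residual of \cite{FGR} with all Pauli strings $P$ as witnesses, discretized on a time grid of polynomial size. If $\Phi_j$ is the exact evolution between consecutive grid points, and the grid contains the integer times, this cost is
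\begin{align}
\sum_j\sum_P\Big(\Tr P\big[\tilde\rho(t_{j+1})-\Phi_j\tilde\rho(t_j)\big]\Big)^2=2^N\sum_j\big\|\tilde\rho(t_{j+1})-\Phi_j\tilde\rho(t_j)\big\|_2^2 .
\end{align}
At bounded width it can be computed by tensor contraction in polynomial time. Under the assumption of Corollary~1, it therefore cannot always prefer a trajectory of negligible error to one that predicts the opposite final polarization.

\section{Results}\label{sec4}

In this section we derive two further results. The first removes the time dependence of the generator. The second replaces small bond dimension by absence of entanglement.

\subsection{A time-independent master equation}

We use a dissipative clock \cite{VWC} and move the data along the line, as in one-dimensional Hamiltonian constructions \cite{AGIK}.

\medskip
\textbf{Theorem 2.}
\emph{Given an instance of the trace problem, let $N$ be as in Theorem~1. One can compute in polynomial time a time-independent nearest-neighbour Lindblad generator on $O(N^2)$ sites of dimension $11$, with jump operators of norm at most $1$, and a pure product initial state, with the following properties. At every time, the solution is within $N^{-c\sqrt{\log N}}$ in trace norm of a state with an MPS purification of bond dimension $O(N^3)$. At time $4N^3$, a specified one-site observable $O$ of norm $1$ satisfies $\xi\langle O\rangle\ge0.8$.}

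\begin{proof}[Proof of Theorem 2]
A site is either empty ($\circ$), holds one qubit with one of the tags $\mathsf d,\mathsf r,\leftarrow$, or holds a resident and a carried qubit with the tag $\rightarrow$. Its dimension is $1+6+4=11$. The sites are numbered $0,\dots,N^2+N$. Initially, sites $1,\dots,N$ hold qubits in $\ket0$ with tags $\mathsf r\mathsf d\cdots\mathsf d$, and the others are empty. On each bond we include jump operators for the rules
\begin{align}
&(\mathsf r,\mathsf d)\mapsto(\circ,\rightarrow),\qquad(\rightarrow,\mathsf d)\mapsto(\mathsf d,\rightarrow),\qquad(\rightarrow,\circ)\mapsto(\mathsf d,\leftarrow),\nonumber\\
&(\mathsf d,\leftarrow)\mapsto(\leftarrow,\mathsf d),\qquad(\circ,\leftarrow)\mapsto(\circ,\mathsf r).
\end{align}
The first rule is present on the bonds $(j,j+1)$ with $1\le j\le N^2$. It applies a two-qubit channel $\Phi_j$, with one jump operator for each Kraus operator, and picks up the left qubit. The next two rules carry this qubit to the right and deposit it. The last two change only the tags.

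Round $j$ thus applies $\Phi_j$ to the two leftmost qubits and moves the first qubit to the right end, in $2N$ jumps. Every $N$ rounds the order of the qubits is restored. In the $i$-th group of $N$ rounds, we choose one $\Phi_j$ to be the $i$-th unit step of the chain of Theorem~1, and the others to be the identity.

Exactly one rule applies to each reachable tag pattern, at total rate $1$, until the process stops after $J=2N^3$ jumps. The solution at time $t$ is therefore a mixture of the states $\rho_0,\dots,\rho_J$ reached after each number of jumps, with the distribution of $\min\{J,\mathrm{Poisson}(t)\}$.

Each $\rho_j$ has a fixed tag pattern. Its qubits hold a state of the driven chain, cyclically rotated and with at most one qubit displaced. Replace this state by its approximation from Theorem~1. A cut in the new order corresponds to a bounded number of cuts in the old order, so the approximation still has a purification of bounded bond dimension. A direct sum of these $J+1$ purifications, with $j$ recorded in an ancilla, has bond dimension $O(N^3)$. The error bound follows by convexity. At time $2J$ the process has stopped except with probability $e^{-\Omega(J)}$, and \eqref{eq:main2} gives the last claim.
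\end{proof}

\subsection{Computation with almost fully separable states}

A state is \emph{fully separable} if it is a mixture of products of one-qubit states. Circuits whose \emph{gates} cannot create entanglement admit classical simulations \cite{HN}. The question in \cite{JL} concerns circuits for which only the \emph{states} that actually occur are separable.

\medskip
\textbf{Theorem 3.}
\emph{There is an absolute constant $c'>0$ with the following property. From an instance of the trace problem, one can compute in polynomial time a circuit of $N$ quantum channels, each acting on at most four qubits, with no geometric restriction. Started in $\ket{0\cdots0}$, it outputs $\xi$ with probability at least $0.9$. After every gate, the state of all its qubits is within $N^{-c'\log N}$ in trace norm of a fully separable state.}

\begin{proof}[Proof of Theorem 3]
Decompose the circuit of Lemma~1 into one-qubit gates and controlled-$Z$ gates $U_1,\dots,U_T$. Pad with identities so that $T+1=2n$ with $n\ge3$. Each $U_j$ has an eigenbasis of product states.

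Encode the clock in $n$ qubits, letting qubit $i\in\{1,\dots,n\}$ equal $1$ exactly for the clock values $i,\dots,i+n-1$. Cyclically consecutive values, including $T$ and $0$, differ in one qubit. Every superposition of two such values is therefore a product state. Each half of the clock cycle is identified by one qubit, so membership in any cyclic interval is determined by two qubits. In particular, $V_\tau$ is a single gate on at most four qubits.

Expand $\iota$ in a product eigenbasis of $U_j$. This writes $E_j\iota E_j^\dagger$ as a mixture of the product states $(\alpha_j\ket{j-1}-\lambda\beta_j\ket j)\otimes\ket\phi$, where $U_j\ket\phi=\lambda\ket\phi$. Hence every $\mu_\tau$ is fully separable, and so are $\kappa_\pm$ and $\gamma_\pm$.

Take $d=\lfloor\log s\rfloor$, $m=2d-1$ and $q=100\cdot36^m\le100s^{11}$. Let $f$ be the majority function, which is $d$-robust. To prepare $\Sigma^{\otimes q}$, sample a product state from the above decompositions by a classical computation, prepare it with classically controlled one-qubit gates, and reset the classical record. The state is exactly separable during this stage.

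By Proposition~1, replacing the result by $\Sigma_\xi^{\otimes q}$ changes every later state by at most $2qs^{-d}=s^{-\Omega(\log s)}$. It suffices to analyse the run that starts from $\Sigma_\xi^{\otimes q}$. We apply $V_1,\dots,V_T$ to every cell. By \eqref{eq:cov}, the state is fully separable after each gate.

It remains to measure $\proj h$ on each clock. For $j=1,\dots,T$, apply the following operation as one channel. First rotate the span of $\ket{j-1}$ and $\ket j$ so that
\begin{align}
(h_0^2+\dots+h_{j-1}^2)^{1/2}\ket{j-1}+h_j\ket j
\end{align}
becomes a positive multiple of $\ket j$. Then measure whether the clock equals $j-1$, and discard the outcome. This channel acts on three qubits.

Before step $j$, the clock in each product term is a mixture of basis states and of superpositions of two consecutive values that are both at least $j-1$. Step $j$ turns a state on $\{j-1,j\}$ into a mixture of basis states. It turns a state on $\{j,j+1\}$ into a mixture of $\ket{j-1}$ and a state on $\{j,j+1\}$, and it leaves the other terms unchanged. The description is therefore preserved, and the state remains fully separable.

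A clock found at $j-1$ stays there, and the Kraus operator for never being found is $\ket T\!\bra h$. Testing whether the final clock value is $T$ thus measures $\proj h$. A classical computation now evaluates $M$ on each sample and takes the majority. By Proposition~1 and Chebyshev's inequality, the result is $\xi$ with probability at least $0.99$ in this run. The circuit has $N=s^{O(1)}$ gates, which completes the proof.
\end{proof}

\section{Conclusions}\label{sec5}

We have shown that an accurate and classically tractable ansatz does not make a Lindblad master equation classically tractable, unless DQC1 is classically easy. A driven chain can stay negligibly close to purifications of constant bond dimension while it solves a DQC1-complete problem. The same promise makes a closed chain classically simulable. Under this complexity assumption, the robust form of Vidal's theorem has no general extension to mixed states, and no classical truncation rule or cost function can restore it.

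For hybrid solvers, the result shows that a quantum processor may be needed even when the ansatz itself is easy to simulate. The whole difficulty in our construction lies in one comparison, namely whether $\Sigma$ is close to $\Sigma_+$ or to $\Sigma_-$. A quantum computer decides this by applying $V$ to every cell and measuring $M$.

The results concern worst-case instances, and the polynomials involved are large. The errors are superpolynomially small but not exponentially small. We do not know whether hardness persists at exponentially small error, or at constant bond dimension for a time-independent generator. Theorem~3 does not settle the case of exactly separable states or that of unitary gates.

\section*{Declarations}

\begin{itemize}
\item Data and code availability: no data or code were used in this work.
\end{itemize}

\end{document}
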